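# Coresets That Preserve Every Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coresets for capacitated and fair $k$-Medians preserve one number, the total cost of the cheapest feasible assignment. We construct coresets of size near-linear in $k$ that preserve every cluster of every clustering. Each partition of the data has a counterpart on the coreset, and conversely, in which every cluster has the same size and nearly the same cost to every center.

The size is $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-1}\}\log n)$, both in general metrics and in Euclidean spaces of any dimension. In general metrics it drops to $\tilde O(k\varepsilon^{-2}\log n)$ if each cluster names its center. The Euclidean bound and the last bound match, up to logarithmic factors, the lower bounds for preserving the total cost alone. As consequences, we obtain $(1+\varepsilon)$-coresets of size near-linear in $k$ for min-sum clustering, minimum-load clustering, and all monotone symmetric norms of the cluster costs under fairness constraints.

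## 1 Introduction

In fair $k$-Medians [9], each cluster must contain a permitted number of points from each protected group. The standard data reduction tool for this problem is the *assignment-preserving coreset* [15, 5]. This is a small weighted set that approximates the cheapest assignment to any $k$ centers with any prescribed cluster sizes.

After bounds quadratic in $k$ [16], In, Li and Wu [18] obtained size near-linear in $k$ by treating the cost as an earth mover's distance. The optimal sizes are now known. They are $\Theta(k\varepsilon^{-2}\log n)$ in $n$-point metrics [22, 10] and $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-1}\})$ in Euclidean spaces [21].

These guarantees say nothing about how the cost is divided among the clusters, or about assignments other than the cheapest. Both matter when the burden on clusters must be equitable, as in minimum-load clustering [1]. They also matter when the objective has no centers, as in min-sum clustering [2].

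The definition of a fair coreset in [18, Definition 1.1] suggests a stronger goal. It ranges over *all* fair clusterings and divides each coreset point among the $k$ clusters. We therefore ask whether one small set can reproduce every clustering of the data, cluster by cluster.

**Our Contributions** We show that it can, with size near-linear in $k$. Each cluster incurs an error of $\varepsilon$ times its own cost plus $\varepsilon$ times the average cluster cost. We determine the exponent of $1/\varepsilon$, extend the guarantee to clusterings that do not split points, and give a variant with purely relative error for all clusters of at least average size.

### 1.1 Preliminaries

Throughout, $(M,\rho)$ is either a metric space with at most $n$ points or a Euclidean space. The dataset $p$ is a multiset of at most $n$ points, viewed as an integer-valued measure. We assume that $\varepsilon$ is below a small constant. We also assume $k,1/\varepsilon\le n$, since otherwise $p$ itself is small enough. The notation $\tilde O$ hides factors polylogarithmic in $k\varepsilon^{-1}\log n$ and in the inverse failure probability.

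For a finitely supported measure $\mu$, write $|\mu|$ for its mass and $\mu(f)=\sum_x\mu(x)f(x)$. Let $\rho_c$ and $\rho_A$ denote the distance to a point $c$ and to a set $A$. Put
$$\mathrm{cost}(\mu,c)=\mu(\rho_c),\qquad \mathrm{opt}_k(\mu)=\min_{|C|\le k}\mu(\rho_C).$$
A *partition* of $\mu$ is a finite sequence of nonnegative measures, called clusters, that sum to $\mu$. As in [16, 21, 22], points may be split. A partition is *integral* if all its weights are integers.

**Definition 1.1 (Cluster-preserving coreset).** Let $\hat p$ be a measure supported in $\mathrm{supp}(p)$. Partitions $(p_j)$ of $p$ and $(\hat p_j)$ of $\hat p$ *correspond* if, for every $j$, we have $|p_j|=|\hat p_j|$ and
$$|\mathrm{cost}(p_j,c)-\mathrm{cost}(\hat p_j,c)|\le\varepsilon\Big(\mathrm{opt}_1(p_j)+\frac{\mathrm{opt}_k(p)}{k}\Big)\quad\text{for all }c\in M. \tag{1}$$
We call $\hat p$ a *cluster-preserving $(\varepsilon,k)$-coreset* if every partition of either measure corresponds to a partition of the other. Its size is $|\mathrm{supp}(\hat p)|$.

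The number of clusters is unrestricted. An additive term is unavoidable, because a cluster may be a single point. Replacing $\mathrm{opt}_1(p_j)$ by $\mathrm{opt}_1(\hat p_j)$ in (1) changes $\varepsilon$ by at most a factor of two.

**Definition 1.2 (Load-preserving coreset).** Here the given partition comes with one center $c_j$ per cluster. We require (1) only for $c=c_j$, with the *load* $\mathrm{cost}(p_j,c_j)$ in place of $\mathrm{opt}_1(p_j)$.

**Fact 1.** *Under either definition, a sum of $(\varepsilon,k)$-coresets of several datasets is an $(\varepsilon,k)$-coreset of their sum.*

This holds because $\mathrm{opt}_1$ and $\mathrm{opt}_k$ are superadditive.

### 1.2 Our Results

All our constructions run in randomized polynomial time.

**Theorem 2.** *Every dataset has*

1. *a cluster-preserving $(\varepsilon,k)$-coreset of size $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-1}\}\log n)$;*
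2. *if $|M|\le n$, a load-preserving $(\varepsilon,k)$-coreset of size $\tilde O(k\varepsilon^{-2}\log n)$.*

Summing over $k$ clusters shows that both coresets are assignment-preserving. Hence, up to logarithmic factors, the first bound is optimal in Euclidean spaces by [21], and the second is optimal by [10]. In general metrics the gap between the two bounds is necessary.

**Theorem 3.** *For $k\ge\varepsilon^{-2}$, some dataset in a metric with $O(k\varepsilon^{-3})$ points requires cluster-preserving $(\varepsilon,k)$-coresets of size $\Omega(k\varepsilon^{-3})$.*

Splitting points can greatly reduce the maximum load, so integrality needs a separate argument.

**Theorem 4.** *Every dataset has a coreset with integer weights and size $k(\varepsilon^{-1}\log n)^{O(1)}$ such that every integral partition of either measure corresponds to an integral partition of the other.*

**Corollary 5.** *Suppose the data points belong to $\Gamma$ distinct combinations of groups. There is a coreset of size $\Gamma k(\varepsilon^{-1}\log n)^{O(1)}$ with the following property. For any $k$ centers, any constraints on the group counts of the clusters, and any monotone symmetric norm, it preserves within $1\pm2\varepsilon$ the least norm of the load vector over feasible integral clusterings. For fractional clusterings in $n$-point metrics, size $\tilde O(\Gamma k\varepsilon^{-2}\log n)$ suffices.*

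The $\ell_1$ norm gives fair $k$-Medians, and the $\ell_\infty$ norm gives minimum-load clustering.

Objectives that weight a cluster by its size need a smaller additive term for large clusters. Let $\Delta(s)$ be $1/k$ times the optimal $k$-Medians cost of $p$ when mass up to $ks$ may be discarded. In particular, $\Delta(s)=0$ for $s\ge|p|/k$. Let $\Phi\ge2$ bound the aspect ratio of $\mathrm{supp}(p)$.

**Theorem 6.** *Every dataset has a coreset of size $k(\varepsilon^{-1}\log(n\Phi))^{O(1)}$ that satisfies Definition 1.1 with (1) replaced by*
$$|\mathrm{cost}(p_j,c)-\mathrm{cost}(\hat p_j,c)|\le\varepsilon\big(\mathrm{cost}(p_j,c)+\Delta(|p_j|)\big)\quad\text{for all }c\in M. \tag{2}$$

**Corollary 7.** *For this coreset, corresponding partitions into $k$ clusters have the same min-sum cost $\sum_j\sum_{x,y}p_j(x)p_j(y)\rho(x,y)$ up to a factor $1\pm O(\varepsilon)$. In particular, the optimal integral min-sum cost of the dataset is preserved within this factor.*

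## 2 Technical Overview

The obvious counterpart of a cluster is its intersection with the sample. This fails, since a cluster can avoid the sample entirely. We find counterparts by the minimax theorem instead.

An obstruction to their existence is a function $G=\max_j(\lambda_jf_j+\beta_j)$ whose integral the sample misestimates. Here $\beta_j$ prices the size of cluster $j$, the multiplier $\lambda_j$ prices its error, and $f_j$ is a signed mixture of distance functions. Prabhu, Schwiegelshohn, Shyam and Waingarten [22] introduced the dual approach to capacitated coresets. In their setting all $\lambda_j$ are equal and each $-f_j$ is a single distance function. We face mixtures, and arbitrarily many multipliers at arbitrary scales.

We normalize the sum of the multipliers, so that at most $1/u$ of them exceed a level $u$. Our net at that level describes only these clusters, giving each a number of bits proportional to $\lambda_j/u$. All other clusters together form a $u$-Lipschitz function, which we record at one point per described cluster.

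We approximate $G$ from below and its minimum over each ring from above. The error at a point then depends only on the cluster that attains the maximum there, and can be charged to that cluster's own cost.

## 3 Related Work

**Sampling Techniques** Our algorithm uses Chen's rings [8], budgets proportional to ring cost [16, 22], and random halving [7]. The analysis uses Maurey's sparsification [20] and chaining, which was applied to clustering coresets in [10]. The instance for Theorem 3 borrows its product structure from [17, 21]. Comparing two objects through the statistics of all their partitions is familiar from graph limits [4].

**Other Objectives** Herold, Kipouridis and Spoerhase [14] study approximation algorithms for norms of cluster costs. Czumaj and Sohler [11] give summaries for metric min-sum clustering that yield constant-factor approximations. Dallal and Krauthgamer [12] study min-sum coresets in which each point moves to a fixed representative, and show that these need $\Omega(\log n)$ points even on the line. Our correspondence depends on the partition.

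## 4 Proof of Theorem 2

We prove the two parts together, calling them *cluster mode* and *load mode*. Fix a finite set $A\subseteq M$ of *anchors*. Let $\gamma=\sqrt{|A|}$ in cluster mode and $\gamma=1$ in load mode.

In load mode, the *tests* of a center $c$ are $\rho_c$ and $\rho_A$. In cluster mode, they are $\rho_A$, all $\rho_y$ with $y\in M$, and any fixed list of $n^{O(1)}$ further 1-Lipschitz functions. The proof gives the bound (1) for these further tests too, which Appendix D uses. Define
$$\|\mu-\nu\|_c=\sup_{f\text{ a test of }c}|\mu(f)-\nu(f)|,\qquad W_c(\mu)=\mu(\rho_c+\rho_A).$$
Note that $|W_c(\mu)-W_c(\nu)|\le2\|\mu-\nu\|_c$.

**Definition 4.1 (Transfer).** There is an *$(\varepsilon,E)$-transfer* from $P$ to $Q$ if, for every partition $(P_j)$ of $P$ and all centers $(c_j)$, some partition $(Q_j)$ of $Q$ satisfies $|Q_j|=|P_j|$ and $\|P_j-Q_j\|_{c_j}\le\varepsilon W_{c_j}(P_j)+E$ for every $j$.

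**Fact 8.**

1. *An $(\varepsilon,E)$-transfer from $P$ to $Q$ gives an $(\varepsilon,tE)$-transfer from $tP+R$ to $tQ+R$, for any $t>0$ and measure $R$.*
2. *Consecutive $(\varepsilon_i,E_i)$-transfers with $\sum\varepsilon_i\le1/4$ compose to a $(2\sum\varepsilon_i,2\sum E_i)$-transfer.*
3. *If $P$ can be transported to $Q$ at cost $E$, there are $(0,E)$-transfers both ways.*

*Proof.* For the first claim, split each cluster between $tP$ and $R$. For the second, the sum $e$ of a cluster's errors satisfies $e\le\sum_i\varepsilon_i(W_{c_j}(P_j)+2e)+\sum_iE_i$. For the third, move each cluster along the transport plan and use that tests are 1-Lipschitz. □

**Definition 4.2 (Regular measure).** A measure is *$(\omega,T)$-regular* if it is a sum of cells. A cell $B$ has an anchor $a_B$, a radius $r_B>0$, and an even number, at least $T$, of points counted with repetition. Each of its points $x$ has weight $\omega/r_B$ and satisfies $r_B/4\le\rho_A(x)\le\rho(x,a_B)\le r_B$.

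To *halve* a regular measure, pair up the points of each cell. Independently keep a random point of each pair and double its weight.

**Lemma 9.** *Let $N$ be at least the number of points of $P$, at least $|A|$, and at least a large constant. Let $L=\log N$ and $T=CL^{10}\varepsilon^{-2}\min\{\gamma,\varepsilon^{-1}\}$ for a large constant $C$. If $P$ is $(\omega,T)$-regular and $P'$ is obtained by halving it, then with probability at least $1-1/N$ there are $(\varepsilon,\varepsilon T\omega\log n)$-transfers both ways between $P$ and $P'$.*

For failure probability $\delta$, set $L_0=\log(k\log n/(\varepsilon\delta))$ and $T_0=C_0L_0^{10}\varepsilon^{-2}\min\{\gamma,\varepsilon^{-1}\}$, where $C_0$ is a large constant.

---
**Algorithm 1** Coreset$(p,k,\varepsilon)$

1. Compute an $O(1)$-approximate $k$-Medians solution $A\subseteq\mathrm{supp}(p)$. Set $\Delta=p(\rho_A)/k$, and return $p$ if $\Delta=0$.
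2. While adding some data point to $A$ lowers $p(\rho_A)$ by more than $\Delta$, add it.
3. Move each point with $\rho_A\le\varepsilon\Delta/n$ to its nearest anchor. Group the others into rings by nearest anchor and by the dyadic interval $(r/2,r]$ containing $\rho_A$. Let $K$ be the number of rings. Move each ring of cost at most $\varepsilon\Delta/K$ to its anchor.
4. Set $\omega=\Delta/(T_0\log n)$ and $J=\lceil\log(2nK/\varepsilon)\rceil$. For each remaining ring $B$, choose $r_B\in[r,2r)$ so that $m_B=p(B)r_B/\omega$ is an integer power of two. Round the ring to $2^Jm_B$ points of equal weight, keeping its mass.
5. For $t=J,\dots,1$: permanently freeze every ring with fewer than $t^{16}T_0$ points, and halve the unfrozen rings.
6. Return the resulting measure $\hat p$.

---

*Proof of Theorem 2.* Step 2 adds at most $k$ anchors. Afterwards, $p((\rho_A-\rho_y)_+)\le\Delta$ for every data point $y$. Every nonzero $\mu\le p$ has a center in its support of cost at most $2\,\mathrm{opt}_1(\mu)$. Therefore
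$$\mu(\rho_A)\le2\,\mathrm{opt}_1(\mu)+\Delta\qquad\text{for all }\mu\le p. \tag{3}$$

*Size.* All data points have $\rho_A\le k\Delta$, so $K=O(k\log n)$. Rings that are never frozen end with $\sum_Bm_B\le4kT_0\log n$ points. Since $m_B\ge\varepsilon/K$, a ring frozen in round $t$ has $2^t\varepsilon/K<t^{16}T_0$. Thus $t=O(L_0)$, and the ring has $\tilde O(T_0)$ points. The total size is $\tilde O(kT_0\log n)$.

*Transfers.* Step 3 transports mass at cost at most $2\varepsilon\Delta$. Step 4 does so at cost at most $2n\omega2^{-J}\le\varepsilon\Delta$.

In round $t$, the unfrozen rings form a $(2^{-t}\omega,t^{16}T_0)$-regular measure. Apply Lemma 9 with accuracy $\varepsilon/t^2$ and $N=2^{t+2}kT_0\log n/\delta$. Its threshold $T$ is then at most $t^{16}T_0$. We obtain $(\varepsilon/t^2,\varepsilon t^{16}2^{-t}\Delta)$-transfers both ways, and the failure probabilities sum to at most $\delta$. By Fact 8, there are $(O(\varepsilon),O(\varepsilon\Delta))$-transfers both ways between $p$ and $\hat p$.

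*Error.* Take a partition of either measure. In cluster mode, let $c_j$ be an optimal center of its $j$th cluster. Transfer the partition, and let $e=\|p_j-\hat p_j\|_{c_j}$. In either direction, (3) gives
$$e\le O(\varepsilon)\big(W_{c_j}(p_j)+2e+\Delta\big)\le O(\varepsilon)\big(\mathrm{cost}(p_j,c_j)+e+\Delta\big).$$
In cluster mode we also have $\mathrm{cost}(p_j,c_j)\le\mathrm{opt}_1(p_j)+2e$. Since $\Delta=O(\mathrm{opt}_k(p)/k)$, solving for $e$ and rescaling $\varepsilon$ proves both parts. □

## 5 Proof of Lemma 9

A *dual family* consists of finitely many centers $c_j$ and functions $g_j=\lambda_jf_j+\beta_j$. Here $\lambda_j\ge0$, $\beta_j\in\mathbb R$, and $f_j$ is a convex combination of tests of $c_j$ and their negatives. Thus $g_j$ is $\lambda_j$-Lipschitz.

Let $G=\max_jg_j$, let $j(x)$ be the first index attaining the maximum at $x$, and put
$$\lambda(x)=\lambda_{j(x)},\qquad \Pi=\sum_xP(x)\,\lambda(x)\big(\rho(x,c_{j(x)})+\rho_A(x)\big).$$

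**Lemma 10.** *Let $0<\xi<1$ and suppose $T\ge L^4\xi^{-2}\min\{\gamma,\xi^{-1}\}$. With probability at least $1-1/N$, every dual family satisfies*
$$|P'(G)-P(G)|\le\alpha\Pi+E\sum_j\lambda_j,\qquad\text{where }\alpha=O(L\xi),\quad E=O(\xi T\omega\log n).$$

We first deduce Lemma 9, taking $\xi=\varepsilon/(C'L^2)$ for a large constant $C'$. Lemma 10 is proved in Section 5.2.

### 5.1 Comparing the Partitions of $P$ and $P'$

**From $P'$ to $P$** Fix a partition $(P'_j)$ and centers $(c_j)$. For a partition $(P_j)$ of $P$ and a dual family with these centers, let
$$\Psi=\sum_j\Big[(P'_j-P_j)(g_j)-\lambda_j\big(\alpha W_{c_j}(P_j)+E\big)\Big].$$
This is affine in $(P_j)$, which ranges over a compact polytope. It is linear in $(g_j,\lambda_j)_j$, which ranges over a convex cone.

Given a dual family, assign each point $x$ of $P$ to cluster $j(x)$. Then
$$\Psi\le P'(G)-P(G)-\alpha\Pi-E\sum_j\lambda_j\le0.$$
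By the minimax theorem, a single partition $(P_j)$ has $\Psi\le0$ for all dual families.

Taking the $g_j$ constant and all $\lambda_j=0$ gives $|P_j|=|P'_j|$. Now take one $g_j$ to be a test or its negative, with $\lambda_j=1$, and set the rest to zero. This gives
$$\|P_j-P_j'\|_{c_j}\le\alpha W_{c_j}(P_j)+E\le\alpha W_{c_j}(P'_j)+2\alpha\|P_j-P_j'\|_{c_j}+E.$$
Hence there is a $(2\alpha,2E)$-transfer from $P'$ to $P$.

**From $P$ to $P'$** Let $P''=2P-P'$ be the discarded half, with doubled weights. Lemma 10 is two-sided, so there is also a $(2\alpha,2E)$-transfer from $P''$ to $P$. Consider
$$P^{(i)}=(1-2^{-i})P'+2^{-i}P=(1-2^{-i-1})P'+2^{-i-1}P''.$$
By Fact 8, there is a $(2\alpha,2^{-i}E)$-transfer from $P^{(i)}$ to $P^{(i+1)}$. We have $P^{(0)}=P$. For $i=\lceil L\rceil$, the measure $P^{(i)}$ can be transported to $P'$ at cost at most $2^{-i}N\omega\le\omega$.

Composing these steps gives an $(O(L\alpha),O(E+\omega))$-transfer from $P$ to $P'$. By our choice of $\xi$, Lemma 9 follows. □

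### 5.2 Net Argument

For $x$ in a cell $B$, define
$$b_B=\min_BG,\qquad\kappa_B=\min_{y\in B}\lambda(y),\qquad H(x)=\frac{G(x)-b_B}{r_B},\qquad D(x)=1+\frac{\rho(x,c_{j(x)})}{r_B}.$$
Every $y\in B$ has $G(y)\ge g_{j(x)}(y)\ge G(x)-2r_B\lambda(x)$. Therefore $0\le H(x)\le2\lambda(x)$. Regularity gives
$$\omega T\sum_B\kappa_B\le\omega\sum_x\lambda(x)D(x)\le4\Pi. \tag{4}$$
Call a dual family *normalized* if $\log n\cdot\sum_j\lambda_j+\sum_B\kappa_B=1$.

The next lemma is the only place where the dimension could enter. It is proved in Appendix B.

**Lemma 11.** *For every set $Y\subseteq M$ of at most $2N$ points, there is a dictionary of $(nN)^{O(1)}$ functions, each $O(\sqrt L)$-Lipschitz on $Y$, with the following property. Every cluster-mode test differs from a convex combination of dictionary elements by a function that is $(1/N)$-Lipschitz on $Y$.*

Let $u$ range over $1,\frac12,\frac14,\dots,u_0$, where $u_0=2^{-\lceil L\rceil}$.

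**Lemma 12.** *There are sets of vectors $\mathcal N_u$, depending on $P$ but not on the halving, with $\mathcal N_1=\{0\}$ and $\log|\mathcal N_u|=O(L^3/u)$. For every normalized family, some $H^u\in\mathcal N_u$ satisfies $0\le H^u\le H$ and*
$$(H(x)-H^u(x))^2\le O(u)\,\lambda(x)D(x)\min\{D(x),\gamma\}\quad\text{for all }x. \tag{5}$$

*Proof.* Call an index $j$ *heavy* if $\lambda_j>u$, and *light* otherwise. Call a cell *steep* if $\kappa_B>u$. There are at most $1/(u\log n)$ heavy indices and at most $1/u$ steep cells. For heavy $j$, let $y_j$ be the point of $P$ nearest to $c_j$. Then $\rho(x,y_j)\le2\rho(x,c_j)$ for all points $x$ of $P$.

*Approximating $b_B$ from above.* Fix a heavy $j$ and $x\in B$. If $B$ is steep, put $\tilde b_j(x)=b_B$. Otherwise, let $F$ be the maximum of the light functions $g_i$. It is $u$-Lipschitz, it is at most $G$, and it equals $G$ somewhere in $B$. Hence $|b_B-F(y_j)|\le u(\rho(x,y_j)+2r_B)$, and we put
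$$\tilde b_j(x)=F(y_j)+u(\rho(x,y_j)+2r_B).$$
In both cases,
$$0\le\tilde b_j(x)-b_B\le4u(\rho(x,c_j)+r_B). \tag{6}$$

*Approximating $g_j$ from below.* In load mode put $\tilde g_j=g_j$. This function is specified by $c_j$ and three real coefficients.

In cluster mode, apply Lemma 11 to $Y=\mathrm{supp}(P)\cup A$. Sample $O(L^2\lambda_j/u)$ signed dictionary elements from the combination approximating $f_j$. By Hoeffding's inequality and a union bound over pairs in $Y$, some outcome has an average $\tilde f_j$ such that $f_j-\tilde f_j$ is $\sqrt{u/\lambda_j}$-Lipschitz on $Y$.

For $x\in B$, let $z=y_j$ if $\lambda_j\le|A|u$, and let $z=a_B$ otherwise. Define
$$\tilde g_j(x)=g_j(z)+\lambda_j\big(\tilde f_j(x)-\tilde f_j(z)\big)-\sqrt{\lambda_ju}\,\rho(x,z).$$
Then
$$0\le g_j(x)-\tilde g_j(x)\le2\sqrt{\lambda_ju}\,\rho(x,z). \tag{7}$$

*The net point.* Let $H^u(x)$ be
$$\max\Big\{0,\ \max_{j\text{ heavy}}\frac{\tilde g_j(x)-\tilde b_j(x)}{r_B}\Big\},$$
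rounded down to a multiple of $u$. By (6) and (7), $0\le H^u\le H$. When $u=1$ no index is heavy, so $H^1=0$.

Write $\lambda=\lambda(x)$ and $D=D(x)$. If $j(x)$ is light, the error at $x$ is at most $2\lambda\le2\sqrt{\lambda u}$. If $j(x)$ is heavy, the error is at most
$$\min\{2\lambda,5uD\}+\min\{2\lambda,e\},\qquad\text{where } e=(g_{j(x)}(x)-\tilde g_{j(x)}(x))/r_B.$$
The first term is at most $\sqrt{10\lambda uD}$. For the second there are three cases.

- In load mode, $e=0$.
- If $\lambda>|A|u$, then $e\le2\sqrt{\lambda u}$.
- If $\lambda\le|A|u$, then $e\le4D\sqrt{\lambda u}$ and $2\lambda\le2\gamma\sqrt{\lambda u}$.

Each case gives (5).

*Counting.* The construction uses the following discrete data: the steep cells, and for each heavy $j$ the point $y_j$, the rule for $z$, and either $c_j$ or the sample defining $\tilde f_j$. The samples contain $O(L^2/(u\log n))$ dictionary elements in total, each described by $O(L+\log n)$ bits. So there are $\exp(O(L^3/u))$ choices of discrete data.

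Fix one choice. Each $\tilde g_j(x)-\tilde b_j(x)$ is then a fixed affine function of $O(1/u)$ real parameters. These are the values $b_B$ of steep cells, $O(1)$ numbers per heavy index, and the values of $g_j$ on $A$ for those $j$ with $\lambda_j>|A|u$. We treat $\lambda_j$ and $\sqrt{\lambda_ju}$ as separate parameters.

Since $H^u\le2$, the vector $H^u$ is determined by comparing each $(\tilde g_j(x)-\tilde b_j(x))/r_B$ with the multiples of $u$ in $[0,2]$. This is a sign pattern of $N^{O(1)}$ affine functions in $O(1/u)$ variables. There are $N^{O(1/u)}$ such patterns. □

*Proof of Lemma 10.* For a vector $a$, let $Z(a)=\sum\sigma_{xx'}(a(x)-a(x'))$. The sum runs over the pairs, and the $\sigma_{xx'}$ are the random signs of the halving. Then $P'(G)-P(G)=\omega Z(H)$.

Since $\ln\cosh t\le\min\{|t|,t^2\}$, every $\theta>0$ satisfies
$$\ln\mathbb E\,e^{\pm\theta Z(a)}\le4\theta\sum_x\min\{|a(x)|,\theta a(x)^2\}.$$
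Set $\eta=\max\{\xi^2,\xi/\gamma\}$ and use $\theta=\eta/u$. Markov's inequality and a union bound show that, with probability at least $1-1/N$,
$$|Z(a)|\le4\sum_x\min\Big\{|a(x)|,\frac{\eta\,a(x)^2}{u}\Big\}+O(L^3/\eta) \tag{8}$$
for all levels $u<1$ and all $a\in\mathcal N_u-\mathcal N_{2u}$. At $u=u_0$, inequality (8) holds for *every* vector $a$. Indeed, the coordinates with $|a(x)|<u_0/\eta$ contribute at most $Nu_0/\eta\le1/\eta$ to $\sum_x|a(x)|$.

For a normalized family, write
$$H=(H-H^{u_0})+\sum_{u<1}(H^u-H^{2u}).$$
Each summand $a$ satisfies $|a(x)|\le2\lambda(x)$, and $a(x)^2$ obeys the bound (5) at its level. Using $\min\{1,\eta D^2\}\le\sqrt\eta D$, the minimum in (8) is at most
$$O(1)\,\lambda(x)D(x)\min\{\sqrt\eta,\eta\gamma\}=O(\xi)\,\lambda(x)D(x).$$
There are $O(L)$ summands, and $L^4/\eta\le\xi T$. Hence $|Z(H)|\le O(L\xi)\sum_x\lambda(x)D(x)+O(\xi T)$.

If all $\lambda_j$ vanish then $H=0$. Any other family can be normalized by scaling. So every family satisfies
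$$|Z(H)|\le O(L\xi)\sum_x\lambda(x)D(x)+O(\xi T)\Big(\log n\sum_j\lambda_j+\sum_B\kappa_B\Big).$$
Multiply by $\omega$ and apply (4). □

## A Missing Proofs in Section 1.2

*Proof of Theorem 3.* Let $k'\in(k/2,k]$ be a power of two. Set $R=1/(5\varepsilon)$, $m=\lfloor1/(64\varepsilon^2)\rfloor$ and $I=\lfloor mR\rfloor$.

The data points are the pairs $(a,i)\in[k']\times[I]$, where $a$ is the *block* and $i$ the *type*. Distances are $1$ within a block and $R$ between blocks. We add two kinds of points, all at mutual distance $R$.

- For each type $i$, a point $z_i$ lies at distance $R$ from the data of type $i$ and $R+1$ from the other data.
- For each row $h$ of a $k'\times k'$ Hadamard matrix, a point lies at distance $(3-h_a)R/2$ from block $a$.

All distances not within a block lie in $[R,2R]$. The distances from any point to two points of a block differ by at most $1$. So this is a metric.

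Suppose a coreset omits type $i$ in a set $U$ of $m$ blocks. Take these $m$ points as one cluster. Since $\mathrm{opt}_k(p)/k\le I$, the error that (1) allows is at most $2\varepsilon mR=2m/5$.

Let $v_a$ be the difference between the masses of this cluster and its counterpart in block $a$, so that $\sum_av_a=0$. The Hadamard points give $|\langle h,v\rangle|\le4\varepsilon m$ for every row $h$. By Parseval's identity $\|v\|_2\le4\varepsilon m$, and thus $\sum_{a\in U}|v_a|\le4\varepsilon m^{3/2}\le m/2$.

The counterpart therefore has mass at least $m/2$ in the blocks of $U$, none of it of type $i$. Its error at $z_i$ is at least $m/2$, a contradiction. So the coreset has at least $I(k'-m)=\Omega(k\varepsilon^{-3})$ points. □

*Proof of Corollary 5.* Apply Theorem 4, or the second part of Theorem 2, to each combination of groups. Corresponding partitions then have identical group counts.

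Let $v$ and $\hat v$ be their load vectors, and let $\bar v$ be the mean of $v$. Then $\mathrm{opt}_k(p)/k\le\bar v$. Adding the errors as in Fact 1 gives $|v_j-\hat v_j|\le\varepsilon(v_j+\bar v)$. The vector $(\bar v,\dots,\bar v)$ is an average of permutations of $v$, so its norm is at most $\|v\|$. Hence $\|v-\hat v\|\le2\varepsilon\|v\|$. □

*Proof of Corollary 7.* Write $s_j=|p_j|$ and $I(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)\rho(x,y)$. Integrating (2) over $c$, once against $p_j$ and once against $\hat p_j$, gives
$$|I(p_j,p_j)-I(\hat p_j,\hat p_j)|\le O(\varepsilon)\big(I(p_j,p_j)+s_j\Delta(s_j)\big).$$
The clusters of size at most $s_j$ have total mass at most $ks_j$. Discarding them shows that $k\Delta(s_j)\le\sum_{i:s_i>s_j}\mathrm{opt}_1(p_i)$. Consequently,
$$\sum_js_j\Delta(s_j)\le\sum_is_i\,\mathrm{opt}_1(p_i)\le\sum_iI(p_i,p_i),$$
which proves the first claim.

Assigning each point independently according to a fractional partition preserves the expected min-sum cost, because $\rho(x,x)=0$. So the fractional and integral optima coincide. □

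## B Proof of Lemma 11

In a finite metric, the tests themselves form a dictionary. In Euclidean space, we include $\rho_A$ and the further tests. It remains to handle the functions $\rho_c$.

Modulo constants, their restrictions to $Y$ lie in the unit ball of the Lipschitz norm, in dimension less than $2N$. They therefore contain a $1/(2N)$-net of size at most $(5N)^{2N}$.

Draw $N^5$ standard Gaussian vectors $v$. The function $x\mapsto\sqrt{\pi/2}\,|\langle v,x-c\rangle|$ has mean $\rho_c$, and its difference quotients are $O(1)$-subgaussian. For fixed $c$, the average over the drawn vectors is within $1/(2N)$ of $\rho_c$ in Lipschitz norm on $Y$, except with probability $e^{-\Omega(N^3)}$.

Hence some draw achieves this for the whole net. The same draw can be taken to satisfy $|\langle v,x-y\rangle|=O(\sqrt L)\|x-y\|$ for all drawn $v$ and all $x,y\in Y$.

Add to the dictionary the functions $x\mapsto\sqrt{\pi/2}\,|\langle v,x-y\rangle|$, for drawn $v$ and $y\in Y$. If $\langle v,c\rangle$ lies between two consecutive projections of $Y$, then on $Y$ the function for $c$ is a convex combination of the two corresponding elements. Otherwise it differs by a constant from the element for an extreme projection. □

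## C Proof of Theorem 4

**Integer Weights** The final number of points in each ring of Algorithm 1 is known before any random choice. If their common weight would be below $1/\varepsilon$, leave that ring untouched from the start. This increases the size by a factor of at most $1/\varepsilon$.

In every other ring, round the final weights up or down, keeping their integer total. This moves an $O(\varepsilon)$ fraction of each point $x$ by at most $2r_B\le8\rho_A(x)$, which gives $(O(\varepsilon),0)$-transfers both ways. So Theorem 2 holds with integer weights, at an extra factor $1/\varepsilon$ in size.

**Regions** Take $A$ and $\Delta>0$ from Step 1, and set $h=\varepsilon^2\Delta/\log^3n$. Keep unchanged the at most $k\Delta/h$ points with $\rho_A>h$.

Join two anchors if their distance is at most $4h$, and decompose this graph by ball growing [19]. That is, grow a ball until the next layer fails to double its size, take the ball, defer that layer, and continue on the rest of the graph. One pass takes at least half of the anchors. So $O(\log n)$ passes cover them all.

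Each ball, with the remaining data points whose nearest anchors lie in it, forms a *region*. Regions have diameter $O(h\log n)$, and regions from the same pass are more than $2h$ apart.

Apply the integer-weight construction to each region $R$, with parameter $k_R=|A\cap R|+\lceil p|_R(\rho_A)/h\rceil$ and failure probability $n^{-2}$. The additive term of (1) is then at most $\varepsilon h$ per region. Since $\sum_Rk_R=O(k\Delta/h)$, the size is as claimed.

Let $(\mu_j)$ be an integral partition of either measure. In each pass, at most one region is within distance $h$ of the optimal center of $\mu_j$. By integrality, $\mu_j$ therefore meets at most $O(\log n)+\mathrm{opt}_1(\mu_j)/h$ regions.

Transferring region by region gives a fractional counterpart $(q_j)$ with error $O(\varepsilon)(\mathrm{opt}_1(\mu_j)+\Delta)$. In every region, the matrix $(q_j(x))_{j,x}$ has integer row and column sums.

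**Rounding** Dependent rounding [13] rounds each entry of such a matrix up or down, preserving its expectation and all row and column sums. Within a row, the events of rounding up are negatively correlated, and so are the events of rounding down. Chernoff bounds therefore hold for nonnegative weighted sums along a row. Round independently in each region, and call the result $(q'_j)$.

Let $c_j$ be the best center of $q_j$ in $\mathrm{supp}(p)$, and let $y_R$ be the point of $R$ nearest to $c_j$. Let $f$ be $\Lambda$-Lipschitz on $\mathrm{supp}(p)$, where $1\le\Lambda=O(\sqrt{\log n})$. Row sums are preserved, so
$$(q'_j-q_j)(f)=\sum_R\sum_{x\in R}(q'_j(x)-q_j(x))\,(f(x)-f(y_R)).$$
Here $|f(x)-f(y_R)|\le\Lambda\min\{2\rho(x,c_j),O(h\log n)\}$. Apply Chernoff bounds with relative error $\varepsilon/\Lambda$ to the positive and the negative coefficients separately. With probability $1-n^{-C}$,
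$$|(q'_j-q_j)(f)|\le2\varepsilon\,\mathrm{cost}(q_j,c_j)+O(\Lambda^2h\log^2n/\varepsilon)=O(\varepsilon)(\mathrm{opt}_1(q_j)+\Delta).$$

There are at most $n$ nonempty clusters. So some outcome satisfies this for all $j$, for $f=\rho_{c_j}$, and for every $f$ in the dictionary of Lemma 11 on $\mathrm{supp}(p)$ with $N=n$. The remainder in that lemma adds at most $(\mathrm{cost}(q_j,c_j)+\mathrm{cost}(q'_j,c_j))/n$. Thus the bound holds for every $\rho_c$, and rescaling $\varepsilon$ completes the proof. □

## D Proof of Theorem 6

The difficulty is a large, tight cluster whose cost comes from a few distant points. We reproduce their distances using reserves. These play a role similar to edge strengths in cut sparsification [3].

**Anchors** We choose heavy balls greedily, in the spirit of [6]. For each integer power of two $R$, pick up to $5k$ data points. Each pick maximizes $p(\mathrm{Ball}(\cdot,R))$ among the data points farther than $4R$ from earlier picks. Let $A$ be the set of all picks. With a fixed tie-breaking rule, the picks do not change once $R$ is very small or very large, so $|A|=O(k\log\Phi)$.

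Suppose a data point $y$ has $\rho_A(y)>4R$. Then there were $5k$ picks at radius $R$, and their balls are disjoint and at least as heavy as $\mathrm{Ball}(y,R)$. Any $k$ centers are at distance at least $R$ from $4k$ of these balls. Hence, for every $s$,
$$\Delta(s)\ge R\big(4\,p(\mathrm{Ball}(y,R))-s\big). \tag{9}$$

For powers of two $r$, define the *layers* $X_r=\{x\in\mathrm{supp}(p):r\le\rho_A(x)<2r\}$. At most $\ell=O(\log\Phi)$ layers are nonempty.

**Lemma 13.** *Let $s>0$.*

1. *Every $\mu\le p$ of mass $s$ has an anchor $a$ with $\mathrm{cost}(\mu,a)=O(\mathrm{opt}_1(\mu)+\Delta(s))$.*
2. *Every layer satisfies $r\,p(X_r)/k=O(rs+\Delta(s))$.*

*Proof.* For the first claim, take a data point $y$ with $\mathrm{cost}(\mu,y)\le2\,\mathrm{opt}_1(\mu)$. Let $R>\max\{4\,\mathrm{opt}_1(\mu),\Delta(s)\}/s$ be any power of two. Then $p(\mathrm{Ball}(y,R))\ge s/2$, so (9) forces $\rho_A(y)\le4R$. The anchor nearest to $y$ therefore works.

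For the second claim, assume $w=p(X_r)/k\ge4s$ and set $R=r/8$. If some $y\in X_r$ has $p(\mathrm{Ball}(y,R))\ge w/2$, then (9) gives $\Delta(s)\ge Rw$. Otherwise any $k$ balls of radius $R/2$ cover at most half of the layer, and $\Delta(s)\ge Rw/8$. □

**Construction** Keep the points of $A$ with their weights. In each layer $X_r$, define the *shells*
$$\{x\in X_r:\ i\varepsilon r\le\rho(x,a)<(i+1)\varepsilon r\},\qquad a\in A,\quad 0\le i\le\varepsilon^{-2},$$
omitting the empty ones. They cover the layer and have diameter $O(r/\varepsilon)$. Their number is at most $S=k+\lceil2|A|\varepsilon^{-2}\rceil$.

Write $p|_{X_r}=\sum_Y\nu_Y$, with $\nu_Y$ supported on the shell $Y$, so that the masses $\tau_Y=|\nu_Y|$ minimize $\sum_Y\tau_Y^2$. By optimality, a point $x$ gives mass only to shells attaining $\tau(x)=\min_{Y\ni x}\tau_Y$. Also $1/S\le\tau(x)\le n$.

For powers of two $t$, let $Z_t=\{x\in X_r:t\le\tau(x)<2t\}$. Then $p(Z_t)\le2St$, and a shell $Y$ meets $Z_t$ only if $t\le\tau_Y$.

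Apply the first part of Theorem 2 to each $Z_t$, with parameter $S$, accuracy $\eta=\varepsilon^4/\ell$, and failure probability $n^{-2}$. Use the distances $\rho_Y$ to the shells as further tests. The union of the results has the claimed size.

We have $\mathrm{opt}_S(p|_{Z_t})\le2r\,p(Z_t)$. Summing over $t$, a partition of the layer in either measure has a counterpart in which each piece $\mu$ has error
$$O(\eta)\big(\mathrm{opt}_1(\mu)+r\,p(X_r)/k\big). \tag{10}$$
If $\mu$ is supported in a shell $Y$, its error is also at most
$$O(\eta r)\big(|\mu|/\varepsilon+\tau_Y\big). \tag{11}$$

Let $Q$ be the layer in either measure. It contains *reserves* $\nu'_Y$ such that $\sum_Y\nu'_Y\le Q$, $|\nu'_Y|\ge\tau_Y/2$, and $\nu'_Y$ is supported within distance $\varepsilon r$ of $Y$. For $p$, take $\nu'_Y=\nu_Y$. For $\hat p$, transfer the partition $(\nu_Y)$, and apply Markov's inequality to (11) with the test $\rho_Y$.

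**The Counterpart** Let $(\mu_j)$ be a partition of either measure into nonempty clusters, and let $s_j=|\mu_j|$. Let $a_j$ be the cheapest anchor for $\mu_j$, and put $V_j=\mathrm{cost}(\mu_j,a_j)+\Delta(s_j)$. Call layer $r$ *inner* for $j$ if $r\le V_j/(\varepsilon s_j)$, and *outer* otherwise.

Fix a layer. Each cluster for which it is inner forms one piece. For each cluster $j$ for which it is outer, label each of its points $x$ in the layer by a shell containing $x$. Use a shell of $a_j$ if $\rho(x,a_j)\le r/\varepsilon$, and a shell of the anchor nearest to $x$ otherwise.

Pool all mass labelled $Y$ into one piece, of mass $m_Y$. Transfer all pieces to the layer $Q$ of the other measure, and let $Q_Y$ be the counterpart of pool $Y$. By (11),
$$Q_Y(\rho_Y)=O(\eta r)(m_Y/\varepsilon+\tau_Y). \tag{12}$$
This is $O(\varepsilon rm_Y)$ unless $0<m_Y\le\varepsilon^2\tau_Y$, in which case we call the pool *small*.

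We replace each small $Q_Y$ by $Q'_Y=m_Y\nu'_Y/|\nu'_Y|$. To make room, we move all other pieces by the following random process. In the rest of this construction, sums over $Y$ range over small pools.

A particle at $x$ selects pool $Y$ with probability $Q'_Y(x)/Q(x)$, and then jumps to a point drawn from $Q_Y/m_Y$. If it selects no pool, it stops. The probability of a jump is at most $2\varepsilon^2$.

Let $\mathcal J$ be the jump kernel, so that $Q\mathcal J=\sum_YQ_Y$. Start the process from $Q-\sum_YQ_Y$. The expected numbers of visits form the unique solution of $U=Q-\sum_YQ_Y+U\mathcal J$, which is $U=Q$. So the stopped measure is exactly $Q-\sum_YQ'_Y$, and we again have a partition of $Q$.

By (12), the expected length of one step from $x$ is at most
$$\sum_Y\frac{\nu'_Y(x)}{Q(x)}\cdot\frac{2}{\tau_Y}\Big(O(m_Yr/\varepsilon)+Q_Y(\rho_Y)\Big)=O(\varepsilon r).$$
The expected number of steps is at most two. Thus the other pieces move by $O(\varepsilon r)$ per unit of mass, and every pool now lies at average distance $O(\varepsilon r)$ from its shell.

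Finally, divide each pool proportionally among the clusters that contributed to it. All cluster sizes are preserved.

**The Error** Fix $j$, and note that $r\le\rho(x,a_j)$ on $X_r$. By Lemma 13, every inner layer has $r\,p(X_r)/k=O(V_j/\varepsilon)$. So (10) and the movement above give a total error of $O(\varepsilon V_j)$ over the inner layers, for every center.

In an outer layer, first consider the cost to $a_j$. For mass labelled by a shell of $a_j$, it changes by $O(\varepsilon r)$ per unit. For the other mass, it changes by $O(r)=O(\varepsilon)\rho(x,a_j)$ per unit. The total change is $O(\varepsilon V_j)$.

The outer mass of $\mu_j$ is at most $\varepsilon s_j$. Replacing $a_j$ by an arbitrary center $c$ therefore adds an error of at most $2\varepsilon s_j\rho(a_j,c)\le2\varepsilon(\mathrm{cost}(\mu_j,c)+V_j)$. Altogether,
$$|\mathrm{cost}(p_j,c)-\mathrm{cost}(\hat p_j,c)|\le O(\varepsilon)\big(\mathrm{cost}(\mu_j,c)+V_j\big). \tag{13}$$

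Let $a$ be the anchor that Lemma 13 provides for $p_j$. We have $V_j\le\mathrm{cost}(\mu_j,a)+\Delta(s_j)$. Applying (13) with $c=a$ then gives $V_j=O(\mathrm{opt}_1(p_j)+\Delta(s_j))$, whether $\mu_j$ is $p_j$ or $\hat p_j$. Substituting this into (13) and rescaling $\varepsilon$ proves (2). □
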